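\documentclass[]{article}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{\textbf{\Large Fractional nonlinear filtering problems with two clocks and the exact asymptotics of their errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a diffusion run on an unobserved inverse $\beta$-stable clock, $0<\beta<1$. It is observed in noise of size $\ep$ along an independent inverse $\gamma$-stable clock, $0<\gamma\le1$, where $\gamma=1$ means ordinary time. The state coefficients are bounded and Lipschitz, and the observation function $h$ has two bounded derivatives. We study, as $\ep\to0$, the squared error of the optimal estimate of $h(X_s)$, integrated along the observation clock. If $\beta+\gamma>1$, the error divided by $\ep^{2/(\beta+\gamma)}$ converges in $L^1$ to the integral of a universal function of the coefficients against the intersection local time of the clocks. If $\beta+\gamma\le 1$, the diffusion is uniformly elliptic and $h:\R^d\to\R^d$ is bi-Lipschitz, the mean error is asymptotic to an explicit multiple of $\ep^2\log^3(1/\ep)$ for $\beta+\gamma=1$, and of $\ep^2\log^2(1/\ep)$ for $\beta+\gamma<1$. For time-changed Brownian motion observed linearly in ordinary time, the optimal mean square error decays like $t^{\beta-1}$, while that of the best linear filter decays like $t^{(\beta-1)/2}$.
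\end{abstract}

\section{Introduction}

A filtering problem consists of a hidden \textit{state process} $X_t$ and an \textit{observation process} $Z_t$ from which the state has to be estimated. In the classical model
\begin{equation}\label{classical}
dX_t=b(X_t)dt+\sigma(X_t)dB_t,\qquad dZ_t=h(X_t)dt+\ep\, dW_t,
\end{equation}
where $B$ and $W$ are independent Brownian motions. The mean square optimal estimate of a function of $X_t$ is its conditional expectation given $Z_s$, $s\le t$. Kalman and Bucy \cite{KB} computed it for linear coefficients, and Zakai \cite{Zakai} reduced the general case to a linear stochastic partial differential equation.

The Riccati equation of the linear theory also says how accurate the filter is. In the nonlinear theory there is no such formula, and accuracy is usually studied as $\ep\to0$. For a nondegenerate scalar diffusion and a strictly monotone $h$, the squared error in $h(X_t)$ is $\ep|h'\sigma|$ to first order; see Katzur, Bobrovsky and Schuss \cite{KBS} and Picard \cite{Picard}. For finite Markov chains the corresponding order is $\ep^2\log(1/\ep)$ \cite{KZ}.

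Umarov, Daum and Nelson \cite{UDN} proposed to run the state and the observation on inverse stable subordinators. This describes a particle which is trapped for long periods, watched by a sensor which works intermittently. Their general model \cite[(2.13)--(2.14)]{UDN} has two clocks. We take its version without jumps and with constant noise intensity:
\begin{equation}\label{model}
dX_t=b(X_t)dT_t+\sigma(X_t)dB_{T_t},\qquad dZ_t=h(X_t)dE_t+\ep\, dW_{E_t},\quad Z_0=0.
\end{equation}
Here $T$ has index $\beta\in(0,1)$ and $E$ has index $\gamma\in(0,1]$, with $E_t=t$ if $\gamma=1$. The theorems of \cite{UDN} concern the case $E=T$. The clock $E$ can always be read from the quadratic variation of $Z$, so in that case the observer knows when the state moves. We treat \textit{independent} clocks. Then $T$ is hidden, and the conditional law of the state is not Gaussian even for linear coefficients. We do not use the Zakai type equations of \cite{UDN}.

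In this paper we determine how accurately \eqref{model} can be filtered. Let $S_s=h(X_s)$, let $\hat S_s$ be its optimal estimate, and let
\begin{equation}\label{error}
\mathcal E_\ep=\int_0^t|S_s-\hat S_s|^2\,dE_s
\end{equation}
be the squared error accumulated while the sensor is running. Suppose that $b$ and $\sigma$ are bounded and Lipschitz, $h$ has two bounded continuous derivatives, and $X_0$ is square integrable. There is a phase transition at $\beta+\gamma=1$. If $\beta+\gamma>1$, then (Theorem \ref{Thm1})
\begin{equation}\label{intro1}
\ep^{-2/(\beta+\gamma)}\,\mathcal E_\ep\longrightarrow 2\int_0^t c\big((\nabla h\,\sigma)(X_s)\big)\,dL_s\qquad\text{in }L^1 .
\end{equation}
Here $L$ is the local time of the set of instants at which both clocks run, and the function $c$ depends only on $\beta$ and $\gamma$. No ellipticity or observability is needed. If $\beta+\gamma\le1$, then under the nondegeneracy condition (C3) of Section \ref{Sec3} the mean error is asymptotic to an explicit multiple of $\ep^2\log^3(1/\ep)$ on the critical line, and of $\ep^2\log^2(1/\ep)$ below it (Theorem \ref{Thm2}). Revealing $T$ to the observer strictly decreases $c(z)$ for every $z\ne0$, but leaves the logarithmic asymptotics unchanged. In the simplest linear model with $\gamma=1$, every linear filter loses a power of $\ep$ and a power of $t$ (Theorem \ref{Thm3}). The function $c$ is given by a variational formula, and we have no closed form for it.

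The proofs rest on the relations between estimation error and information due to Kailath \cite{Kailath}, Duncan \cite{Duncan}, and Guo, Shamai and Verd\'u \cite{GSV}, and on information densities in the sense of Pinsker \cite{Pinsker}. The passage from constant to variable coefficients imitates the perturbation scheme of Birman and Solomyak \cite{BS} for eigenvalue asymptotics. Additivity and localization arguments of a similar kind were used for the coding complexity of fractional Brownian motion and of diffusions in \cite{DS,Dereich}. The description of a clock by a dyadic tree is borrowed from tree coding \cite{CDDD}.

Other filtering models are also called fractional. Exact error asymptotics for linear systems driven by fractional Brownian motion were found in \cite{ACKM}, and a Kalman filter for Gaussian solutions of time-fractional equations was derived in \cite{DMOA}. Both papers deal with Gaussian signals. A hidden inverse subordinator appears in \cite{JS}, where posterior distributions are derived for discretely sampled Wright--Fisher processes. We know of no earlier result on the exact asymptotics of the optimal error in \eqref{model} with independent clocks.

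\section{Filtering problems with two clocks}

\textit{2.1. The model and its clocks.}
Throughout, the horizon $t>0$ is fixed and
\[
0<\beta<1,\qquad 0<\gamma\le1,\qquad \alpha=\beta+\gamma,\qquad \theta=1-1/\alpha .
\]
Let $D$ and $D'$ be subordinators with Laplace exponents $\lambda^\beta$ and $\lambda^\gamma$. Put $T_s=\inf\{\tau:D_\tau>s\}$ and $E_s=\inf\{\tau:D'_\tau>s\}$. Let $B$ and $W$ be Brownian motions in $\R^d$ and $\R^m$. We assume that $X_0,B,W,D,D'$ are independent. The state process is $X_s=Y_{T_s}$, where $dY=b(Y)d\tau+\sigma(Y)dB$ and $Y_0=X_0$; see \cite{HKU}.

Conditional expectations given observations are always computed with the path of $E$ frozen. The resulting estimate $\hat S_s$ involves $E$ only on $[0,s]$, so it is a function of $Z$ on $[0,s]$.

We recall some facts on subordinators \cite{Bertoin}. Put
\[
p_\beta(s)=\frac{s^{\beta-1}}{\Gamma(\beta)},\qquad \nu_\beta(dx)=\frac{x^{-\beta}dx}{\Gamma(1-\beta)},\qquad \nu_1=\delta_0 .
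\]
Let $R_s=D_{T_s}-s$ and $R'_s=D'_{E_s}-s$ be the \textit{overshoots}, that is, the times left until the clocks start again. For $0<r<s$,
\begin{gather}
\E[dT_s]=p_\beta(s)ds,\qquad \E[dT_r\,dT_s]=p_\beta(r)p_\beta(s-r)\,dr\,ds,\label{moments}\\
P(R_s\in dx)=p_\beta(s)\,\frac{s}{s+x}\,\nu_\beta(dx),\label{overshoot}
\end{gather}
and likewise for $E$ and $R'$. The densities \eqref{overshoot} for two values of $s$ in an interval $[w,2w]$ differ by a factor of at most $2$. Considering $s\ge2\Delta$ and $s<2\Delta$ separately, one gets from \eqref{moments}
\begin{equation}\label{short}
\E\int_u^v\big(T_s-T_{(s-\Delta)^+}\big)dT_s\le C\Delta^\beta\,\E(T_v-T_u).
\end{equation}

Let $\mathcal F_s$ be the $\sigma$-algebra, at the stopping time $T_s$, of the filtration generated by $\omega=(X_0,B,D)$. Given $\mathcal F_s$, the increments of $(T,B_T)$ after time $s$ form a fresh copy of $(T,B_T)$ delayed by $R_s$. The pair $(E,W_E)$ has the same property. We write $\E_{x,y}$ for expectation in the system with the delayed clocks $T_{(s-x)^+}$ and $E_{(s-y)^+}$. The law of $(T,E,B_T,W_E)$ is unchanged if time is divided by $\delta$ and these processes are divided by $\delta^\beta,\delta^\gamma,\delta^{\beta/2},\delta^{\gamma/2}$, respectively.

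If $\alpha>1$, the intersection of the closed ranges of $D$ and $D'$ is a stable regenerative set of index $\alpha-1$ \cite{Hawkes,Bertoin}. Let $L$ be its local time, normalized by
\begin{equation}\label{L}
\E L_s=\int_0^sp_\beta(r)p_\gamma(r)\,dr .
\end{equation}
Up to a constant factor, $L_v-L_u$ is the limit as $\delta\to0$ of $\delta^{\alpha-1}$ times the number of gaps of this set in $[u,v]$ that are longer than $\delta$. It is therefore a function of the increments of the clocks on $[u,v]$, homogeneous of degree $\alpha-1$. If $\gamma=1$, then $L=T$.

\begin{lemma}\label{ergodic}
Let $\alpha>1$. Let $\phi$ be a measurable function of the delays $x,y$ and of the paths of $T,E,B_T,W_E$ on $[0,1]$. Suppose that $\phi=0$ unless $x,y<1$, and that $\sup_{x,y}\E_{x,y}|\phi|<\infty$. Let $\phi_{k,\delta}$ be the value of $\phi$ on the overshoots at $k\delta$ and the increments over $[k\delta,(k+1)\delta]$, rescaled to unit length. Then for $0\le u<v$, as $\delta\to0$,
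\[
\delta^{\alpha-1}\sum_{k:\,[k\delta,(k+1)\delta]\subset[u,v]}\phi_{k,\delta}\longrightarrow \bar\phi\,(L_v-L_u)\quad\text{in }L^1,
\]
where $\bar\phi=\iint\E_{x,y}\phi\;\nu_\beta(dx)\nu_\gamma(dy)$.
\end{lemma}

\begin{proof}
We may assume $\phi\ge0$. By \eqref{overshoot},
\begin{equation}\label{means}
\Big(\frac k{k+1}\Big)^2p_\beta(k)p_\gamma(k)\,\bar\phi\le\E\phi_{k,1}\le p_\beta(k)p_\gamma(k)\,\bar\phi,\qquad k\ge1 .
\end{equation}
This applies also to $\phi=L_1$, for which \eqref{L} then gives $\bar\phi=1$.

Consider the Markov chain $(R_k,R'_k)$ and the measure $\nu=\nu_\beta\otimes\nu_\gamma$. The law of the chain at time $k$, divided by $p_\beta(k)p_\gamma(k)$, increases to $\nu$. Consecutive normalizing factors have ratio tending to $1$, so $\nu$ is invariant. From any starting point the law of the chain eventually becomes equivalent to $\nu$, so the chain is irreducible. The set $[0,1/2]^2$ is small, by the comparison of densities after \eqref{overshoot}. The mean number of visits to it is infinite, because $\sum k^{\alpha-2}=\infty$. Hence the chain is recurrent, and it is Harris recurrent on an absorbing set of full $\nu$-measure \cite[Chapters 8, 9]{MT}. Started from $(0,0)$, it is in this set at time $1$.

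Adjoin $\phi_{k-1,1}$ and $L_k-L_{k-1}$ to the state of the chain, and put $\Phi_N=\sum_{k<N}\phi_{k,1}$. The ratio ergodic theorem for Harris chains \cite[Theorem 17.3.2]{MT} gives $\Phi_N/L_N\to\bar\phi$ a.s. Since $N^{1-\alpha}L_N$ has the law of $L_1$, the variable $N^{1-\alpha}(\Phi_N-\bar\phi L_N)$ tends to $0$ in probability, and its negative part is uniformly integrable. Its mean tends to $0$ by \eqref{means}. So it tends to $0$ in $L^1$. The lemma follows by scaling, since the windows containing $u$ or $v$ contribute $O(\delta^{\alpha-1})$ in $L^1$.
\end{proof}

A \textit{pause} is a maximal interval on which $E$ is constant. Let $N_t(\delta)$ be the mean number of pauses of length at least $\delta$ which begin before $t$ and during which $T$ increases.

\begin{lemma}\label{pauses}
As $\delta\to0$, we have $N_t(\delta)=O(\delta^{1-\alpha})$ if $\alpha>1$, and
\[
N_t(\delta)\sim
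\begin{cases}
\dfrac{\sin^2\pi\beta}{2\pi^2}\log^2\dfrac1\delta,&\alpha=1,\\[3mm]
\dfrac{\sin\pi\beta\,\sin\pi\gamma}{\pi\sin\pi\alpha}\log\dfrac1\delta,&\alpha<1 .
\end{cases}
\]
\end{lemma}

\begin{proof}
If $\gamma=1$ there are no pauses. Otherwise, by the compensation formula, pauses longer than $\ell$ begin in $ds$ with intensity $p_\gamma(s)\ell^{-\gamma}ds/\Gamma(1-\gamma)$. The clock $T$ increases on $[s,s+\ell]$ when $R_s<\ell$, and $R_s$ has the law of $sR_1$. Hence
\[
N_t(\delta)=\frac{\sin\pi\gamma}{\pi}\int_0^ts^{\gamma-1}\E(\delta\vee sR_1)^{-\gamma}ds
=\frac{\sin\pi\gamma}{\pi}\int_0^{t/\delta}\E(y^{-1}\vee R_1)^{-\gamma}\,\frac{dy}{y}.
\]
The last expectation is at most $y^\gamma$, so the integral converges at $0$. The density of $R_1$ is $\pi^{-1}\sin(\pi\beta)\,x^{-\beta}(1+x)^{-1}$. As $y\to\infty$, the expectation is therefore $O(y^{\alpha-1})$ if $\alpha>1$. It equals $\pi^{-1}\sin(\pi\beta)\log y+O(1)$ if $\alpha=1$, and it tends to $\sin\pi\beta/\sin\pi\alpha$ if $\alpha<1$.
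\end{proof}

\medskip
\textit{2.2. Information and filtering error.}
Let $\mathcal H=L^2([0,t],dE;\R^m)$. A \textit{signal} is an element $\xi$ of $\mathcal H$ which is a function of $(\omega,E)$ and satisfies $\E\|\xi\|^2<\infty$. Observing $Z=\int_0^\cdot\xi\,dE+\ep W_E$ is the same as observing $\xi$ plus $\ep$ times a white noise on $\mathcal H$. With $E$ frozen, the substitution $s=D'_\tau$ turns this into the usual white noise channel.

All mutual informations $I(\cdot\,;\cdot)$ and entropies $\mathsf H(\cdot)$ are conditional on $E$ and averaged over $E$. We write $I_\ep(\xi)=I(\omega;Z)$. For a function $U$ of $(\omega,E)$ we write $I_\ep(\xi|U)=I(\omega;Z|U)$.

\begin{lemma}\label{info}
Let $\xi$ be a signal. Projections and subspaces below may depend on $E$.
\begin{enumerate}
\item[$(a)$] $I_\ep(\xi)=I(U;Z)+I_\ep(\xi|U)$. If $U$ is discrete, then $I(U;Z)\le\mathsf H(U)$.
\item[$(b)$] If orthogonal projections $\Pi_j$ in $\mathcal H$ sum to the identity, then $\max_jI_\ep(\Pi_j\xi)\le I_\ep(\xi)\le\sum_jI_\ep(\Pi_j\xi)$.
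\item[$(c)$] $I_\ep(\xi)\le\E\|\xi\|^2/(2\ep^2)$. If $\xi$ lies in a subspace of dimension at most $k$, then $I_\ep(\xi)\le\frac k2\log\big(1+\E\|\xi\|^2/(k\ep^2)\big)$.
\item[$(d)$] $I_\ep(\xi|U)=\frac12\int_0^{\ep^{-2}}\mathrm{mmse}(\rho|U)\,d\rho$. Here $\mathrm{mmse}(\rho|U)$ is the least mean square error in $\mathcal H$ of an estimate of $\xi$ from $U$ and the whole observation with noise level $\rho^{-1/2}$. It is nonincreasing in $\rho$.
\end{enumerate}
\end{lemma}

Parts $(a)$--$(c)$ are standard properties of the Gaussian channel, and $(d)$ is the formula of Guo, Shamai and Verd\'u \cite{GSV}.

To obtain convergence in $L^1$ we use information densities. For an interval $J=[u,v]$ put
\[
\Lambda_J=\exp\Big\{\ep^{-2}\int_J\xi\cdot dZ-\tfrac12\ep^{-2}\int_J|\xi|^2dE\Big\},\qquad \Lambda=\Lambda_{[0,t]} .
\]
Under the reference measure $dP_0=\Lambda^{-1}dP$, the pair $(Z,E)$ is independent of $\omega$. Let $\E_0$ denote expectation under $P_0$, and define
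\[
i_\ep(\xi)=\log\frac{\Lambda}{\E_0[\Lambda\,|\,Z,E]},\qquad
i_\ep(\xi;J)=\log\frac{\Lambda_J}{\E_0[\Lambda_J\,|\,\mathcal F_u,Z,E]} .
\]
These variables have means $I_\ep(\xi)$ and $I_\ep(\xi1_J|\mathcal F_u)$. The second is the logarithm of the density of the law of $\omega$ given $\mathcal F_u$ and the observation on $J$, with respect to its law given $\mathcal F_u$. It does not change if an $\mathcal F_u$-measurable constant is added to $\xi$ and $W$ is kept fixed.

Kailath's formula \cite{Kailath} says that $\E_0[\Lambda|Z,E]$ is obtained from $\Lambda$ by replacing $\xi$ with its filter $\hat\xi$. Therefore
\begin{equation}\label{duncan}
i_\ep(\xi)=\frac{\|\xi-\hat\xi\|^2}{2\ep^2}+\frac1\ep\int_0^t(\xi_s-\hat\xi_s)\cdot dW_{E_s},\qquad
I_\ep(\xi)=\frac{\E\|\xi-\hat\xi\|^2}{2\ep^2}.
\end{equation}
The second identity is Duncan's theorem \cite{Duncan}.

For integrable $F$ and $F'$ we write $F\preceq F'$ if $\E e^{F-F'}\le1$. In that case $\E(F-F')^+\le1$, and
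\begin{equation}\label{order}
\E F\le\E F',\qquad \E|F'-F|\le\E F'-\E F+2 .
\end{equation}

\begin{lemma}\label{dens}
\begin{enumerate}
\item[$(a)$] $0\preceq i_\ep(\xi)$ and $0\preceq i_\ep(\xi;J)$.
\item[$(b)$] Let $\xi$ be continuous and $(\mathcal F_s)$-adapted, and let $J_1,\dots,J_k$ be nonoverlapping subintervals of $J$. Then $\sum_li_\ep(\xi;J_l)\preceq i_\ep(\xi;J)$ and $\sum_li_\ep(\xi;J_l)\preceq i_\ep(\xi)$.
\item[$(c)$] Let $\ep W=\ep_1W^1+\ep_2W^2$, where $W^1,W^2$ are independent Brownian motions and $\ep^2=\ep_1^2+\ep_2^2$. Observe the possibly dependent signals $\xi$ and $\eta$ in the noises $\ep_1W^1$ and $\ep_2W^2$. Then $F=i_{\ep_1}(\xi)+i_{\ep_2}(\eta)-i_\ep(\xi+\eta)$ satisfies $\E F\ge0$ and $\E|F|\le\E F+4$. In particular,
\begin{equation}\label{kyfan}
I_\ep(\xi+\eta)\le I_{\ep_1}(\xi)+I_{\ep_2}(\eta).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part $(a)$ follows from the definition. In $(b)$, the expectation to be bounded equals
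\[
\E_0\Big[\E_0[\Lambda_J|\mathcal F_u,Z,E]\ \prod_l\frac{\Lambda_{J_l}}{\E_0[\Lambda_{J_l}|\mathcal F_{u_l},Z,E]}\Big],
\]
where $u_l$ is the left end of $J_l$. Successive conditioning removes the fractions, starting with the latest interval, and leaves $1$. The second assertion is proved in the same way.

In $(c)$, let $Z^1,Z^2$ be the two observations and let $i_{12}$ be the information density between $\omega$ and $(Z^1,Z^2)$. The variable $\exp(i_\ep(\xi+\eta)-i_{12})$ is the density of the law of $\omega$ given $Z^1+Z^2$ with respect to its law given $(Z^1,Z^2)$. As $Z^1$ and $Z^2$ are independent given $\omega$, the variable $\exp(i_{12}-i_{\ep_1}(\xi)-i_{\ep_2}(\eta))$ is the density of the product of their laws with respect to their joint law. Hence $i_\ep(\xi+\eta)\preceq i_{12}\preceq i_{\ep_1}(\xi)+i_{\ep_2}(\eta)$, and we apply \eqref{order} twice.
\end{proof}

\medskip
\textit{2.3. Two bounds on the cost of a hidden clock.}
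The first bound uses the fact that $T$ has to be described only near the times when the sensor runs. For $\alpha\le1$ put
\begin{equation}\label{Psi}
\Psi_\ep=\frac m2\int_1^{\ep^{-2}}N_t(\rho^{-1/\alpha})\,\frac{d\rho}{\rho}.
\end{equation}

\begin{lemma}\label{upper}
Let $\xi$ be a continuous process determined by $\omega$, with $\E|\xi_0|^2<\infty$, which is constant on every interval where $T$ is constant. Suppose that for some $A,\Delta>0$
\begin{equation}\label{incr}
\E|\xi_v-\xi_u|^2\le A^2\,\E(T_v-T_u),\qquad 0\le u\le v\le t,\quad v-u\le\Delta .
\end{equation}
If $\alpha>1$, then $\limsup_{\ep\to0}\ep^{2\theta}I_\ep(\xi)\le CA^{2\theta}$, where $C=C(\beta,\gamma,m,t)$. If $\alpha\le1$, then $I_\ep(\xi)\le(1+o(1))\Psi_\ep$.
\end{lemma}

\begin{proof}
At level $l$, divide $[0,t]$ into intervals of length $\delta_l=t2^{-l}$. Call an interval \textit{charged} if $E$ increases on it, and \textit{active} if both clocks do. The interval $[0,t]$ is a.s.\ active. Let $A_l$ be the number of active intervals of level $l$, and put $\Sigma_l=\sum_{j=1}^{2^l}j^{\alpha-2}$. Let $\xi^l$ be the step function which agrees with $\xi$ at the left end of each interval of level $l$. By \eqref{overshoot}, \eqref{moments} and independence,
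\begin{equation}\label{counts}
\E A_l\le C\Sigma_l,\qquad \E\|\xi-\xi^l\|^2\le CA^22^{-l\alpha}\Sigma_l,
\end{equation}
the second bound holding when $\delta_l\le\Delta$.

Let $U_n$ record, for both halves of every active interval of level less than $n$, whether $T$ increases there. The parent of an active interval is active. So $U_l$ and $E$ determine the active intervals of level $l$, and the chain rule gives $\mathsf H(U_n)\le C\sum_{l<n}\Sigma_l$. Moreover, $U_n$ and $E$ determine whether $T$ increases on any interval of level at most $n$ with a charged parent. Indeed, either the parent is active and the answer was recorded, or $T$ is constant on the parent.

For $l\le n$ let $V_l\subset\mathcal H$ consist of the step functions of level $l$ which take equal values on any two successive charged intervals $J<J'$, unless $J$ is active or $T$ increases on the stretch between $J$ and $J'$. Then $\xi^l\in V_l$. Each such stretch is a union of maximal uncharged dyadic intervals, so $V_l$ is determined by $U_n$ and $E$. Distinct stretches of positive length lie in distinct pauses of length at least $\delta_l$. Hence
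\[
\E\dim V_l\le m\big(1+\E A_l+N_t(\delta_l)\big).
\]

Let $l(\rho)$ be the least $l\ge0$ with $2^{l\alpha}\ge A^2\rho$, and take $n=l(\ep^{-2})$. Fix $\rho_0\ge A^{-2}$ with $\delta_{l(\rho_0)}\le\Delta$. For $\rho_0\le\rho\le\ep^{-2}$, estimate $\xi$ by projecting the observation on $V_l$, where $l=l(\rho)$. The mean square error is at most $\rho^{-1}\E\dim V_l+\E\|\xi-\xi^l\|^2$. For $\rho<\rho_0$ use the estimate $0$. Lemma \ref{info}$(a),(d)$ and \eqref{counts} give
\[
I_\ep(\xi)\le O(1)+C\sum_{l<n}\Sigma_l+\frac12\int_{\rho_0}^{\ep^{-2}}\big(mN_t(\delta_{l(\rho)})+C\Sigma_{l(\rho)}\big)\frac{d\rho}\rho .
\]
If $\alpha>1$, then $\Sigma_l+N_t(\delta_l)\le C2^{l(\alpha-1)}$ and $2^{l(\rho)(\alpha-1)}\le C(A^2\rho)^\theta$. This gives the first claim. If $\alpha\le1$, Lemma \ref{pauses} shows that $\Sigma_l=o(N_t(\delta_l))$ and $N_t(\delta_{l(\rho)})\sim N_t(\rho^{-1/\alpha})$. This gives the second.
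\end{proof}

The second bound says that revealing the entire past of the state at finitely many times costs little. Let $\Delta=t/n$, $s_j=j\Delta$ and $J_j=[s_j,s_{j+1}]$ for $0\le j<n$. We call $\xi$ a \textit{simple signal} if $\xi_0=0$ and
\begin{equation}\label{simple}
\xi_s=\xi_{s_j}+a_j\,(B_{T_s}-B_{T_{s_j}}),\qquad s\in J_j,
\end{equation}
where each $a_j$ is an $\mathcal F_{s_j}$-measurable $m\times d$ matrix taking finitely many values.

\begin{lemma}\label{windows}
For a fixed simple signal, as $\ep\to0$,
\[
I_\ep(\xi)\le\sum_j\E\,i_\ep(\xi;J_j)+O(\log(1/\ep)).
\]
\end{lemma}

\begin{proof}
Put $\zeta_j=(\xi-\xi_{s_j})1_{J_j}$. The functions which are constant on each $J_j$ form a subspace of dimension at most $mn$. Splitting it off, we get from Lemma \ref{info}$(b),(c)$ that $I_\ep(\xi)\le\sum_jI_\ep(\zeta_j)+O(\log(1/\ep))$.

Fix $j$ and shift $s_j$ to $0$. Write $\zeta=\zeta_j$ and $R=R_{s_j}\wedge\Delta$, and let $Z$ be the observation of $\zeta$. The law of $\zeta$ given $\mathcal F_{s_j}$ depends only on $(a_j,R)$, so
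\[
I_\ep(\zeta)\le\mathsf H(a_j)+I(R;Z|a_j)+\E\,i_\ep(\xi;J_j).
\]
We condition on $a_j$ from now on. It remains to show that $I(R;Z)=O(\log(1/\ep))$.

Let $w=\ep^{2/\beta}$ and let $K$ be the multiple of $w$ with $w<K-R\le2w$. Then $\mathsf H(K)=O(\log(1/\ep))$. Given $K$, split $Z$ into three orthogonal parts. The first, $Z_1$, is the observation before time $K$. The second, $Z_2$, is the component along the constants on $[K,\Delta]$. The third, $Z_3$, is the rest. The last two are absent if $K\ge\Delta$. The three noises are independent, so the chain rule and data processing give
\[
I(R;Z|K)\le I(R;Z_3|K)+I(\zeta;Z_1|K)+I(\zeta;Z_2|K).
\]
Before time $K$ the delayed clock has run for at most $2w$ units of time. By Lemma \ref{info}$(c)$, the second term is therefore at most $Cw^\beta/\ep^2=C$, and the third is $O(\log(1/\ep))$.

The part $Z_3$ involves only the increments of $\zeta$ after $K$. So it depends on $R$ only through the overshoot $\tilde R$ at time $K$. Given $R$, the variable $\tilde R$ has the law \eqref{overshoot} with $s=K-R\in(w,2w]$. These densities differ by a factor of at most $2$, so $I(R;Z_3|K)\le I(R;\tilde R|K)\le\log2$.
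\end{proof}

\section{Asymptotics of the filtering error. Main results}\label{Sec3}

We impose the following conditions on the model \eqref{model}:
\begin{enumerate}
\item[(C1)] $b$ and $\sigma$ are bounded and Lipschitz, and $h\in C^2(\R^d;\R^m)$ has bounded first and second derivatives;
\item[(C2)] $X_0,B,W,T,E$ are independent, and $\E|X_0|^2<\infty$.
\end{enumerate}
Put $a=\nabla h\,\sigma$, a bounded Lipschitz function with values in the $m\times d$ matrices. Besides the error $\mathcal E_\ep$ in \eqref{error} we consider two others. The error $\mathcal E^*_\ep$ is that of an observer who is also given the path of $T$. The \textit{smoothing} error $\mathcal E^{\rm sm}_\ep$ is obtained when $S_s$ is estimated from $Z$ on all of $[0,t]$.

We begin with the case $\alpha>1$. For an $m\times d$ matrix $z$, let $G_\ep(z;x,y)$ be the information $I_\ep(zB_T)$ on the horizon $[0,1]$ in the system with known delays $x,y$. It is at most $C|z|^2/\ep^2$, and it vanishes unless $x,y<1$. Define
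\begin{equation}\label{c}
\bar G_\ep(z)=\iint G_\ep(z;x,y)\,\nu_\beta(dx)\nu_\gamma(dy),\qquad c(z)=\sup_{\ep>0}\ \ep^{2\theta}\,\bar G_\ep(z).
\end{equation}
Define $c^*(z)$ in the same way from $I_\ep(zB_T|T)$. Clearly $c(rz)=|r|^{2\theta}c(z)$ for real $r$, and likewise for $c^*$.

\begin{theorem}\label{Thm1}
Let $\alpha=\beta+\gamma>1$ and let (C1), (C2) hold. Then $c$ and $c^*$ are finite and continuous, and $0<c^*(z)<c(z)$ for $z\ne0$. As $\ep\to0$,
\begin{equation}\label{main}
\ep^{-2/\alpha}\,\mathcal E_\ep\longrightarrow2\int_0^tc(a(X_s))\,dL_s\qquad\text{in }L^1 .
\end{equation}
The same holds for $\mathcal E^*_\ep$ with $c^*$ in place of $c$. Moreover,
\begin{equation}\label{smooth}
\ep^{-2/\alpha}\,\E\,\mathcal E^{\rm sm}_\ep\longrightarrow2\Big(1-\frac1\alpha\Big)\E\int_0^tc(a(X_s))\,dL_s .
\end{equation}
\end{theorem}

\begin{proof}
For $J=[u,v]$ write $L(J)=L_v-L_u$. For the signal $zB_T$, rescaling a window of length $\delta$ to unit length changes the noise level from $\ep$ to $\ep\delta^{-\alpha/2}$. Note also that $\alpha\theta=\alpha-1$.

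\smallskip
\textit{Step 1: constant coefficient, convergence of means.} Fix $z$ and $\ep_0>0$, and put $\delta=(\ep/\ep_0)^{2/\alpha}$. Let $F_J$ be the sum of the variables $i_\ep(zB_T;[k\delta,(k+1)\delta])$ over the windows contained in $J$. These are the variables $\phi_{k,\delta}$ of Lemma \ref{ergodic} for $\phi=i_{\ep_0}(zB_T;[0,1])$. Its assumptions hold, because $\E_{x,y}|\phi|\le G_{\ep_0}(z;x,y)+2$ by \eqref{order}. Since $\ep^{2\theta}=\ep_0^{2\theta}\delta^{\alpha-1}$,
\begin{equation}\label{micro}
\ep^{2\theta}F_J\longrightarrow\ep_0^{2\theta}\bar G_{\ep_0}(z)\,L(J)\qquad\text{in }L^1 .
\end{equation}
By Lemma \ref{dens}$(b)$ we have $\E F_{[0,t]}\le I_\ep(zB_T)$. Taking the supremum over $\ep_0$ gives
\[
\liminf_{\ep\to0}\ep^{2\theta}I_\ep(zB_T)\ge c(z)\,\E L_t .
\]
Lemma \ref{upper} now shows that $c(z)\le C|z|^{2\theta}$.

For the opposite bound we apply Lemma \ref{windows} with all $a_j=z$. By scaling, \eqref{means} and \eqref{c},
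\[
\E\,i_\ep(zB_T;J_j)\le p_\beta(j)p_\gamma(j)\,\bar G_{\ep\Delta^{-\alpha/2}}(z)\le c(z)\,\ep^{-2\theta}\Delta^{\alpha-1}p_\beta(j)p_\gamma(j),\qquad j\ge1 .
\]
The function $p_\beta p_\gamma$ is decreasing, so $\Delta^{\alpha-1}\sum_{1\le j<n}p_\beta(j)p_\gamma(j)\le\E L_t$. For $j=0$, scaling and Lemma \ref{upper} give $\limsup\ep^{2\theta}\E\,i_\ep(zB_T;J_0)\le C|z|^{2\theta}\Delta^{\alpha-1}$. Letting $\ep\to0$ and then $n\to\infty$, we obtain
\begin{equation}\label{constmean}
\ep^{2\theta}I_\ep(zB_T)\longrightarrow c(z)\,\E L_t .
\end{equation}
By \eqref{kyfan} and \eqref{constmean}, $c(z+z')\le(1-r)^{-\theta}c(z)+Cr^{-\theta}|z'|^{2\theta}$ for all $z,z'$ and $0<r<1$. Hence $c$ is continuous.

\smallskip
\textit{Step 2: constant coefficient, convergence in $L^1$.} Let $J$ range over a fixed finite partition of $[0,t]$ into intervals. Lemma \ref{dens}$(b)$ and \eqref{order} give
\[
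\sum_J\E\big|i_\ep(zB_T;J)-F_J\big|\le I_\ep(zB_T)-\sum_J\E F_J+O(1).
\]
After multiplication by $\ep^{2\theta}$, the right side tends to $\big(c(z)-\ep_0^{2\theta}\bar G_{\ep_0}(z)\big)\E L_t$. This is arbitrarily small for a suitable $\ep_0$. Together with \eqref{micro}, it follows that
\begin{equation}\label{constpath}
\ep^{2\theta}\,i_\ep(zB_T;J)\longrightarrow c(z)\,L(J)\qquad\text{in }L^1 .
\end{equation}

\smallskip
\textit{Step 3: simple signals.} Let $\xi$ be as in \eqref{simple}. On the event $\{a_j=z\}\in\mathcal F_{s_j}$ we have $i_\ep(\xi;J_j)=i_\ep(zB_T;J_j)$. Lemmas \ref{dens}$(b)$ and \ref{windows}, together with \eqref{order}, give $\E|i_\ep(\xi)-\sum_ji_\ep(\xi;J_j)|=O(\log(1/\ep))$. Each $a_j$ takes finitely many values, so \eqref{constpath} yields
\begin{equation}\label{simplepath}
\ep^{2\theta}\,i_\ep(\xi)\longrightarrow M_n:=\sum_jc(a_j)L(J_j)\qquad\text{in }L^1 .
\end{equation}

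\smallskip
\textit{Step 4: the general signal.} Let $a_j$ be $a(X_{s_j})$ rounded to finitely many values with error at most $1/n$. Let $\xi$ be the corresponding simple signal and put $\eta=S-\xi$. By It\^o's formula, $dh(Y_\tau)=\mu_\tau d\tau+a(Y_\tau)dB_\tau$ with $\mu$ bounded. Also $\E|a(Y_\tau)-a(Y_{\tau'})|^2\le C|\tau-\tau'|$. Condition on $T$ and use the It\^o isometry. For $0\le v-u\le\Delta$ this gives
\[
\E|\eta_v-\eta_u|^2\le C\,\E(T_v-T_u)^2+C\,\E\int_u^v\big(n^{-2}+T_s-T_{(s-\Delta)^+}\big)dT_s .
\]
Since $(T_v-T_u)^2=2\int_u^v(T_s-T_u)dT_s$, inequality \eqref{short} shows that $\eta$ satisfies \eqref{incr} with $A^2=C(\Delta^\beta+n^{-2})$. By Lemma \ref{upper}, $\limsup_{\ep\to0}\ep^{2\theta}I_\ep(\pm\eta)\le\kappa_n$, where $\kappa_n\to0$.

Fix $0<r<1$. Apply \eqref{kyfan} to $\xi=S-\eta$, with noise levels $\ep$ for $S$ and $\ep\sqrt{r/(1-r)}$ for $-\eta$. By \eqref{simplepath},
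\[
\liminf_{\ep\to0}\ep^{2\theta}I_\ep(S)\ge(1-r)^\theta\,\E M_n-r^{-\theta}\kappa_n .
\]
Next apply Lemma \ref{dens}$(c)$ to $S=\xi+\eta$, with $\ep_1=\ep\sqrt{1-r}$ and $\ep_2=\ep\sqrt r$. Using the last bound, \eqref{simplepath}, and $\E|i_{\ep_2}(\eta)|\le I_{\ep_2}(\eta)+2$, we get
\[
\limsup_{\ep\to0}\E\big|\ep^{2\theta}i_\ep(S)-(1-r)^{-\theta}M_n\big|\le\big((1-r)^{-\theta}-(1-r)^\theta\big)\E M_n+3r^{-\theta}\kappa_n .
\]
The path $s\mapsto c(a(X_s))$ is continuous and $M_n\le CL_t$. So $M_n$ converges in $L^1$ to $M=\int_0^tc(a(X_s))dL_s$. Letting $n\to\infty$ and then $r\to0$, we find that $\ep^{2\theta}i_\ep(S)\to M$ in $L^1$.

The stochastic term in \eqref{duncan} has second moment $2I_\ep(S)=O(\ep^{-2\theta})$. It is therefore negligible after multiplication by $\ep^{2\theta}$. Since $2\theta-2=-2/\alpha$, this proves \eqref{main}.

By Lemma \ref{info}$(d)$, $\rho^{-\theta}\int_0^\rho\mathrm{mmse}\to2\,\E M$ as $\rho\to\infty$. The integrand is monotone, so $\rho^{1-\theta}\mathrm{mmse}(\rho)\to2\theta\,\E M$. This is \eqref{smooth}.

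\smallskip
\textit{Step 5: the observer who knows $T$.} Condition all informations and densities on $T$. Lemmas \ref{info} and \ref{dens} are unchanged. Lemma \ref{upper} remains true because $I_\ep(\xi|T)\le I_\ep(\xi)$. In Lemma \ref{windows} the term $I(R;Z|a_j)$ disappears. Steps 1--4 therefore apply to $\mathcal E^*_\ep$ and $c^*$.

Let $z\ne0$. For $x,y<1$ and given the clocks, $zB_T$ is a nonzero Gaussian element of $\mathcal H$ with positive probability. Hence $c^*(z)>0$. For the observation $Z$ of $zB_T$, Lemma \ref{info}$(a)$ and \eqref{constmean} give
\[
\ep^{2\theta}I(T;Z)\longrightarrow(c(z)-c^*(z))\,\E L_t .
\]
It remains to show that this limit is positive. Take windows of length $\delta=\ep^{2/\alpha}$. Let $O_k$ be the part of the observation on the $k$-th window which is orthogonal to the constants. It involves only the increments of the signal on that window. Let $U_k$ consist of $R_{k\delta}$ and the path of $T$ up to $k\delta$. Given $U_k$, the pair $(T,O_k)$ is independent of $O_0,\dots,O_{k-1}$. Since $U_k$ is a function of $T$,
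\begin{align*}
I(T;Z)&\ge\sum_kI(T;O_k|O_0,\dots,O_{k-1})\\
&\ge\sum_kI(T;O_k|U_k)=\sum_k\E\,\phi(R_{k\delta}/\delta,R'_{k\delta}/\delta).
\end{align*}
Here $\phi(x,y)$ is $I(T;O_0)$ for the unit window, unit noise and delays $x,y$. By Lemma \ref{ergodic} it is enough to check that $\phi(x,y)>0$ for $x,y<1$.

With positive probability the delayed clock $E$ increases on $(x,1)$. Fix such a path and let $e$ be its increment on $[0,1]$. Given $T$, the covariance of the signal part of $O_0$ has trace
\[
\frac{|z|^2}{2e}\int_0^1\!\!\int_0^1|T_u-T_v|\,dE_u\,dE_v,
\]
where $|z|$ is the Hilbert--Schmidt norm and both clocks are delayed. This variable has positive mean. It is also arbitrarily small with positive probability, because $T_1$ is. So it is not a.s.\ constant, and $O_0$ is not independent of $T$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(1)] For $d=m=1$ and $\gamma=1$, the theorem says that
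\[
\ep^{-2/(1+\beta)}\int_0^t|S_s-\hat S_s|^2ds\longrightarrow2c(1)\int_0^t|h'\sigma|^{2\beta/(1+\beta)}(X_s)\,dT_s .
\]
\item[(2)] The limit in \eqref{main} is random even when $a$ is a nonzero constant. It is then a multiple of $L_t$, which has a Mittag-Leffler law of index $\beta+\gamma-1$.
\item[(3)] Unless the limit vanishes a.s., the ratio of the mean filtering error to the mean smoothing error tends to $(\beta+\gamma)/(\beta+\gamma-1)$, whatever the coefficients. At $\beta=\gamma=1$ this expression equals the classical factor $2$.
\end{itemize}
\end{remark}

We turn to the case $\alpha\le1$, in which the two clocks never run at the same positive time. The leading term now comes from the displacements of the state during the pauses of the sensor. We need one more condition:
\begin{enumerate}
\item[(C3)] $m=d$, and for some $\lambda>0$ we have $\sigma\sigma^{\top}\ge\lambda\,\mathrm{Id}$ and $|h(x)-h(y)|\ge\lambda|x-y|$ for all $x,y$.
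\end{enumerate}

\begin{theorem}\label{Thm2}
Let $\beta+\gamma\le1$ and let (C1)--(C3) hold. Then, as $\ep\to0$,
\[
\E\,\mathcal E_\ep\sim\E\,\mathcal E^*_\ep\sim
\begin{cases}
\dfrac{4d\sin^2\pi\beta}{3\pi^2}\ \ep^2\log^3\dfrac1\ep,&\beta+\gamma=1,\\[4mm]
\dfrac{2d\,\sin\pi\beta\,\sin\pi\gamma}{\pi(\beta+\gamma)\sin\pi(\beta+\gamma)}\ \ep^2\log^2\dfrac1\ep,&\beta+\gamma<1 .
\end{cases}
\]
In particular, the leading term does not depend on $b$, $\sigma$, $h$ or $t$.
\end{theorem}

\begin{proof}
By Lemma \ref{pauses} and \eqref{Psi}, the right side is asymptotic to $2\ep^2\Psi_\ep$. By It\^o's formula and \eqref{short}, $S$ satisfies \eqref{incr}. Lemma \ref{upper} thus gives $I_\ep(S|T)\le I_\ep(S)\le(1+o(1))\Psi_\ep$. In view of \eqref{duncan}, it remains to prove that $I_\ep(S|T)\ge(1-o(1))\Psi_\ep$.

Call a pause $[g,g+\ell]$ \textit{admissible} if $g<t/3$, $\ell\le\min(1,t/3)$, and $T$ increases on it. Fix $K\ge1$ and put $f=g+\ell$. Call an admissible pause \textit{good} if
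\begin{equation}\label{good}
T_f-T_g\ge\ell^\beta/K,\qquad R_f\ge\ell/K,\qquad E_{f+\ell/K}-E_f\ge\ell^\gamma/K^2 .
\end{equation}
Given $g$, $\ell$ and admissibility, the probability of \eqref{good} is at least $1-\chi(K)$, where $\chi(K)\to0$ as $K\to\infty$ and $\chi$ does not depend on $g$ or $\ell$. Indeed, the density \eqref{overshoot} is decreasing. So, conditionally on $R_g<\ell$, the variable $y=\ell-R_g$ is smaller than $q\ell$ with probability at most $q$. Given $y$, the pair $(T_f-T_g,R_f)$ has the law of $(y^\beta T_1,yR_1)$. Finally, $E$ starts afresh at $f$, so the third condition has probability $P(E_1\ge K^{\gamma-2})$.

Condition on both clocks, and list in increasing order the finitely many good pauses with $\ell\ge\ep^{2/\alpha}$. On $[f_k,f_k+\ell_k/K]\subset[0,t]$ the clock $T$ is constant. These intervals are disjoint, because $T$ increases during each good pause. Averaging the observation over the $k$-th interval gives
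\[
O_k=h(Y_{T_{f_k}})+\varsigma_k\mathcal N_k,\qquad \varsigma_k^2\le K^2\ep^2\ell_k^{-\gamma},
\]
where the $\mathcal N_k$ are independent standard Gaussian vectors.

Under (C1) and (C3), the transition density of $Y$ over a time $\tau$ is at most $C(\tau\wedge1)^{-d/2}$ \cite[Chapter 1]{Friedman}. By (C3) the same bound, with another constant, holds for its image under $h$. The variables $O_1,\dots,O_{k-1}$ involve $Y$ only up to the time $T_{g_k}$. Given these variables, $O_k$ therefore has a density bounded by $C(K/\ell_k^\beta)^{d/2}$. Now $I(\omega;O_k|O_1,\dots,O_{k-1})$ is nonnegative, and it equals the conditional differential entropy of $O_k$ minus that of $\varsigma_k\mathcal N_k$. Hence it is at least $\frac d2\log^+(\ell_k^\alpha\rho_1)$, where $\rho_1=\ep^{-2}/C_K$ and $C_K\ge1$ does not depend on $\ep$.

Sum over $k$ and average over the clocks, using the compensation formula. This gives
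\[
I_\ep(S|T)\ge(1-\chi(K))\,\frac d2\ \E\sum_{\rm admissible}\log^+(\ell^\alpha\rho_1).
\]
For $\ell\le1\le\rho_1$ we have $\log^+(\ell^\alpha\rho_1)=\int_1^{\rho_1}1_{\{\ell\ge\rho^{-1/\alpha}\}}\,d\rho/\rho$. The number of pauses longer than $\min(1,t/3)$ which begin before $t/3$ is bounded. Therefore
\[
I_\ep(S|T)\ge(1-\chi(K))\,\frac d2\int_1^{\rho_1}\big(N_{t/3}(\rho^{-1/\alpha})-C\big)\frac{d\rho}\rho .
\]
By Lemma \ref{pauses} the right side equals $(1-\chi(K)+o(1))\Psi_\ep$. Letting $K\to\infty$ completes the proof.
\end{proof}

Finally we consider the simplest fractional version of the Kalman--Bucy problem, the scalar model
\begin{equation}\label{KB}
X_t=B_{T_t},\qquad dZ_t=X_t\,dt+\ep\,dW_t ,
\end{equation}
with $B$, $W$, $T$ independent. Here we can find the error at a single time, and the small noise and large time limits coincide. Let $e(t,\ep)=\E|X_t-\hat X_t|^2$. Let $e_{\rm lin}(t,\ep)$ be the least mean square error among estimates of $X_t$ which are linear in $Z_s$, $s\le t$. Let $c_\beta$ be the constant $c(1)$ of \eqref{c} for $\gamma=1$.

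\begin{theorem}\label{Thm3}
In the model \eqref{KB} with $0<\beta<1$, as $t^{1+\beta}/\ep^2\to\infty$,
\[
e(t,\ep)\sim\frac{2c_\beta}{\Gamma(\beta)}\,\ep^{2/(1+\beta)}\,t^{\beta-1},\qquad
e_{\rm lin}(t,\ep)\sim\frac{1}{\sqrt{\Gamma(\beta)}}\,\ep\,t^{(\beta-1)/2}.
\]
\end{theorem}

\begin{proof}
By scaling, $e(t,\ep)=t^\beta\psi(t^{1+\beta}/\ep^2)$, where $\psi(\rho)=e(1,\rho^{-1/2})$. The function $\psi$ is nonincreasing, because an observer can always add noise. Theorem \ref{Thm1} with horizon $1$ and $L=T$ gives, as $\rho\to\infty$,
\[
\frac1{(1+\beta)\rho}\int_0^\rho\psi(r)\,dr=\int_0^1s^\beta\psi(s^{1+\beta}\rho)\,ds\sim\frac{2c_\beta}{\Gamma(1+\beta)}\,\rho^{-1/(1+\beta)} .
\]
The monotone density theorem yields $\psi(\rho)\sim2c_\beta\,\rho^{-1/(1+\beta)}/\Gamma(\beta)$. This is the first assertion.

The error $e_{\rm lin}$ obeys the same scaling, so we may take $\ep=1$ and let $t\to\infty$. It depends only on covariances, and $X$ has the covariance of the Gaussian process $\int_0^t\sqrt{p_\beta(s)}\,dB_s$. By \cite{KB}, $Q(t)=e_{\rm lin}(t,1)$ solves $Q'=p_\beta-Q^2$ with $Q(0)=0$. The nonnegative function $y=Q/\sqrt{p_\beta}$ satisfies
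\[
y'=\sqrt{p_\beta}\,\Big(1-y^2+\frac{(1-\beta)\,y}{2t\sqrt{p_\beta}}\Big).
\]
Since $t\sqrt{p_\beta(t)}\to\infty$ and $\int^\infty\sqrt{p_\beta}\,dt=\infty$, it follows that $y(t)\to1$.
\end{proof}

\end{document}
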